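# ONLINE RANKING WITH HUMAN VERIFICATION: A COUNTING PROOF OF THE HIERARCHICAL ELIMINATION REGRET BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that ranks items from verified reviews can learn only as fast as reviews are written and checked. The Hierarchical Elimination (HE) algorithm was proposed for this setting, and its logarithmic regret bound was derived through an auxiliary system, a pathwise comparison and an M/M/1 queue estimate. We give a short proof that needs none of these. Whenever a least-verified unresolved item has nothing left to verify, an item in the same condition occupies the top position. It therefore suffices to count useful arrivals and useful verifications. The resulting bound has an explicit constant and holds for every verification rate, with or without preemption. The same count handles the variant of HE that also uses unverified feedback.

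## 1 INTRODUCTION

Reviews on online platforms can be manipulated, and some platforms respond by sending them to human verifiers. The paper *Online Ranking with Unfair Feedback and Human Verification* (Anonymous, n.d.), which we call the source paper, models this as a learning problem with one queue per item. Its main result, Theorem 1, bounds the regret of the HE algorithm by

$$
Reg(T)\le O\left(\sum_{k=1}^K\frac{\Delta\log T}{\Delta_k^2\,\mu}+\frac{\Delta}{\alpha_1}\right). \tag{1}
$$

Here $\mu$ is the verification rate, $\alpha_1$ is the arrival rate at the top position, $\Delta_k$ is the quality gap around item $k$, and $\Delta$ is the largest regret rate. The proof given there assumes $\mu<\alpha_1$ (its Lemma 5) and a confidence parameter $\gamma>1/2$.

The apparent obstacle is a feedback loop. The ranking determines the arrivals, the arrivals limit what can be verified, and the verified values determine the ranking. The source paper handles this loop by comparing HE with a slower, synchronized system, which it then compares with an M/M/1 queue.

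Our contribution is a direct proof. Let $n_k$ and $m_k$ count the received and the verified feedback of item $k$. Among unresolved items, HE verifies one with the smallest $m_k$ and displays first one with the smallest $n_k$. If a least-verified item $k$ has an empty queue and item $j$ is displayed first, then

$$
m_k\le m_j\le n_j\le n_k=m_k .
$$

So $j$ is also least verified and also has an empty queue. Thus a needed sample is either available for verification at rate $\mu$ or arriving at rate $\alpha_1$. Only logarithmically many samples are needed, and this bounds the expected time spent on incorrect rankings.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the algorithm and the bounds, and Section 5 concludes. Appendix A.1 contains the entire proof of the main theorem. Appendices A.2 and A.3 prove two supplementary results.

## 2 RELATED WORK

The model, the algorithm and the bound (1) are due to the source paper, whose proof is the only earlier one we know. We keep its starting point, a confidence event followed by a sample quota for each item. One counting lemma replaces its synchronized system, its pathwise comparison (Lemma 4) and its departure estimate (Lemma 5, stated there without proof). We also avoid the premise of that comparison that confidence endpoints move monotonically, which can fail because the empirical means change.

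The statistical part of our argument is standard. It follows successive elimination (Even-Dar et al., 2006), whose ranking versions have sample complexity governed by inverse squared adjacent gaps (Heckel et al., 2019; Cella & Cesa-Bianchi, 2020). The analysis of TopRank (Lattimore et al., 2018) also works with ordered blocks of items and charges regret to the information gained. Adding a fixed slack to a confidence radius, so that failure probabilities are summable over all sample sizes, is a familiar device from UCB analyses (Lattimore & Szepesvári, 2020, Chapter 8).

Delayed and verified feedback have been studied in other models. Lancewicki et al. (2021) analyze elimination under random delays, and Shi (2026) allows a budget of immediate verifications. Closer to this setting, Lykouris & Weng (2024) learn from a human review queue, controlling its length through admission decisions. Our proof needs no bound on queue lengths. It uses only the classical identity between time spent and Poisson events observed (Brémaud, 1981).

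## 3 MODEL AND OBJECTIVE

We recall the single-verifier model of the source paper, writing $k$ for its item $I_k$.

### 3.1 Problem Formulation

**Ranking System.** There are $K\ge2$ items with unknown qualities $1\ge\beta_1>\dots>\beta_K\ge0$. The operator may reorder them at any time. Put

$$
\Delta_k=\min_{j\ne k}|\beta_j-\beta_k|,\qquad H=\sum_{k=1}^K\Delta_k^{-2}.
$$

Thus $\Delta_k$ equals the source paper's $\min\{\Delta_{k-1,k},\Delta_{k,k+1}\}$.

**Customer Behavior.** Customers arrive as a unit-rate Poisson process and choose position $i$ with probability $\alpha_i$, where $\alpha_1>\dots>\alpha_K\ge0$. Each choice produces one piece of feedback. The true values of the successive pieces for item $k$ are independent Bernoulli($\beta_k$) variables. With probability $\phi_k$, the reported value is replaced by a Bernoulli variable with unknown, time-dependent mean $q_k(t)$.

**Human Verification.** Each item has a first-come first-served queue. One verifier reveals true values, taking an exponential time of rate $\mu$ for each. We write $n_k$ and $m_k$ for the current numbers of arrivals and completed verifications of item $k$. Both start at zero, and $m_k\le n_k$.

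### 3.2 Policies and Objective

A policy chooses the ranking and the queue to serve from the observed history. If $\beta(t)$ lists the qualities in the order displayed at time $t$, the regret is

$$
Reg(T)=\mathbb E\int_0^T(\beta-\beta(t))^{\top}\alpha\,dt .
$$

Let $\Delta$ be the maximum of the integrand over all rankings.

**System Dynamics.** By memorylessness, the system can be driven by independent Poisson clocks. Position $i$ has a clock of rate $\alpha_i$, whose rings are arrivals for the item displayed there. The verifier has a clock of rate $\mu$, whose rings complete the current verification, if there is one. For any of these clocks, of rate $\lambda$, and any set $C$ of system states, the Poisson compensation formula (Brémaud, 1981, Chapter II) gives

$$
\lambda\,\mathbb E[\text{time in }[0,T]\text{ spent in }C]
=\mathbb E[\text{number of rings in }[0,T]\text{ that find the system in }C]. \tag{2}
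$$

The state that a ring *finds* is the state just before it.

## 4 ALGORITHMS AND REGRET BOUNDS

We describe HE, state the main bound, extend it to unverified feedback, and show that the arrival rate must appear in it. Throughout, $\gamma\ge1/2$ and $T\ge e$, and

$$
L=\gamma\log T,\qquad r(s)=\sqrt{L/s},\qquad r(0)=\infty .
$$

Empty averages are set to zero.

### 4.1 HE Algorithm

Let $\hat\beta_k$ be the average of the verified values of item $k$. Every item has a *level*, initially 1. The items at level $q$ form the source paper's order set $\mathcal A^q$. As soon as two items $i,j$ at the same level satisfy

$$
\hat\beta_i+r(m_i)<\hat\beta_j-r(m_j), \tag{3}
$$

item $j$ *eliminates* item $i$, and the level of $i$ increases by one. This is repeated until no such pair remains. Let $\mathcal B$ be the set of items that share their level with another item. An item may leave $\mathcal B$ and later return.

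**HE Ranking Policy.** The items of $\mathcal B$ come first, in increasing order of $n_k$. The others follow in increasing order of level. Ties are broken arbitrarily.

**HE Scheduling Policy.** The verifier gives priority to the items of $\mathcal B$ with the smallest $m_k$, which we call *priority items*. We use only the following property.

> **(P)** While $\mathcal B\neq\emptyset$ and every priority item has $n_k>m_k$, the verifier is busy, and any verification it starts is of a priority item.

Under preemption, which is the source paper's single-verifier convention, the verifier is always serving a priority item in these states. In other states it may idle or serve any queue.

### 4.2 Regret Analysis

**Theorem 1.** *For every $\mu>0$, with or without preemption, HE satisfies*

$$
Reg(T)\le132\,\gamma\left(\frac1\mu+\frac1{\alpha_1}\right)\sum_{k=1}^K\frac{\Delta\log T}{\Delta_k^2}. \tag{4}
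$$

For $\mu\le\alpha_1$, which includes the regime of the original proof, this gives (1) with constant $264\gamma$ and without the additive term. For arbitrary $\mu$, it gives (1) with constant $132\gamma(1+\mu/\alpha_1)$. Section 4.4 shows that the dependence on $\mu/\alpha_1$ cannot be removed.

The proof has two steps. Lemma 1 shows that, on a likely event, the ranking can be wrong only while the priority items are below fixed sample quotas. Lemma 2 bounds the expected time spent in such states by counting the events that fill the quotas.

### 4.3 Utilizing the Unverified Feedback

Suppose a number $\bar\phi>\max_k\phi_k$ is known. Let $y_k$ be the average of all $n_k$ reported values of item $k$. The source paper's bi-criteria rule also lets $j$ eliminate an item $i$ at its level when

$$
y_i+\bar\phi+r(n_i)<y_j-\bar\phi-r(n_j). \tag{5}
$$

Define

$$
a_k=(1-\phi_k)\beta_k,\qquad b_k=a_k+\phi_k,\qquad \delta_{k,k+1}=a_k-b_{k+1}-2\bar\phi .
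$$

Let $\delta_k=\min\{\delta_{k-1,k},\delta_{k,k+1}\}$, omitting the undefined term for $k=1$ and $k=K$. Let $\Psi=\{k:\delta_k>0\}$.

**Theorem 2.** *Assume preemption and $\alpha_K>0$. For every $S\subseteq\Psi$, bi-criteria HE satisfies*

$$
Reg(T)\le362\,\gamma\Delta\log T\left[\left(\frac1\mu+\frac1{\alpha_1}\right)\sum_{k\notin S}\frac1{\Delta_k^2}+\max_{k\in S}\frac1{\delta_k^2\alpha_K}\right],
$$

*where an empty maximum is zero.*

For $\mu\le\alpha_1$, the choice $S=\{k\in\Psi:\delta_k^2\alpha_K>\Delta_k^2\mu\}$ yields the bound in Theorem 2 of the source paper, with the sum over $S$ improved to a maximum. That paper prints a union between the two conditions defining $\Psi$. We require both conditions, so that the margin $\delta_k$ in the bound is positive, and make no claim under the other reading.

### 4.4 Lower Bound

A fast verifier cannot make up for a shortage of feedback.

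**Proposition 1.** *Let $K=2$, $\beta=(3/4,1/4)$ and $\alpha=(1,0)$. For every $\mu>0$, HE satisfies*

$$
\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\frac\gamma2 .
$$

On this instance, the expression inside (1) equals $4\log T/\mu+1/2$. The constant in (1) must therefore be at least $\gamma\mu/(8\alpha_1)$. Hence (1) cannot hold for all $\mu$ with a constant depending only on $\gamma$.

## 5 CONCLUSION

The regret bound for HE follows from one concentration estimate and the way its two priority rules fit together. When the verifier lacks the feedback it needs most, the ranking is already collecting such feedback at the highest available rate. We have not addressed the source paper's lower bound for general policies or its model with several verifiers.

## REFERENCES

Anonymous. Online ranking with unfair feedback and human verification: Hierarchical elimination and regret bounds. Manuscript under double-blind review, n.d.

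Kazuoki Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Pierre Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

Leonardo Cella and Nicolò Cesa-Bianchi. Stochastic bandits with delay-dependent payoffs. In *International Conference on Artificial Intelligence and Statistics*, 2020.

Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Reinhard Heckel, Nihar B. Shah, Kannan Ramchandran, and Martin J. Wainwright. Active ranking from pairwise comparisons and when parametric assumptions do not help. *Annals of Statistics*, 47, 2019. arXiv:1606.08842.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

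Tal Lancewicki, Shahar Segal, Tomer Koren, and Yishay Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In *International Conference on Machine Learning*, 2021.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Tor Lattimore, Branislav Kveton, Shuai Li, and Csaba Szepesvári. TopRank: A practical algorithm for online stochastic ranking. *Advances in Neural Information Processing Systems*, 31, 2018.

Thodoris Lykouris and Wentao Weng. Learning to defer in congested systems: The AI-human interplay. arXiv:2402.12237, 2024.

Ming Shi. Communication-corruption coupling and verification in cooperative multi-objective bandits. arXiv:2601.11924, 2026.

## A PROOFS

### A.1 Proof of Theorem 1

Give item $k$ the quota $M_k=\lceil64L/\Delta_k^2\rceil$, and let $M=\sum_kM_k$. Call a state *active* if $\mathcal B\ne\emptyset$ and every priority item $k$ has $m_k<M_k$.

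**Lemma 1.** *With probability at least $1-16H/T$, at every time the ranking is optimal or the state is active.*

*Proof.* Let $\bar X_{k,s}$ be the average of the first $s$ true values of item $k$. The queues are first-come first-served, so $\hat\beta_k=\bar X_{k,m_k}$. Hoeffding's (1963) inequality states that $\mathbb P(|\bar X_{k,s}-\beta_k|\ge x)\le2e^{-2sx^2}$ for $x>0$. For every $\varepsilon>0$,

$$
\sum_{s\ge1}2e^{-2s(r(s)+\varepsilon)^2}\le2e^{-2L}\sum_{s\ge1}e^{-2s\varepsilon^2}\le\frac1{T\varepsilon^2}. \tag{6}
$$

Hence the event

$$
E=\{\,|\bar X_{k,s}-\beta_k|<r(s)+\Delta_k/4\ \text{ for all }k\text{ and all }s\ge1\,\}
$$

has probability at least $1-16H/T$. On $E$, any two distinct items satisfy, at all times,

$$
\big|(\hat\beta_j-\hat\beta_k)-(\beta_j-\beta_k)\big|<r(m_j)+r(m_k)+\tfrac12|\beta_j-\beta_k|, \tag{7}
$$

because $\Delta_j,\Delta_k\le|\beta_j-\beta_k|$. We work on $E$.

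*Case 1: $\mathcal B=\emptyset$.* Whenever $j$ eliminates $k$, (3) and (7) give $\beta_j-\beta_k>-\frac12|\beta_j-\beta_k|$, so $j<k$. By induction over eliminations, the level of each item $k$ is at most $k$: an elimination by $j$ moves it to a level at most $j+1\le k$. Since $\mathcal B=\emptyset$, all levels are distinct. Thus item 1 is at level 1, item 2 is at level 2, and so on, and the ranking is optimal.

*Case 2: $\mathcal B\ne\emptyset$.* Let $k$ be a priority item and $j$ another item at its level. Neither eliminates the other, so $|\hat\beta_j-\hat\beta_k|\le r(m_j)+r(m_k)$. Also $j\in\mathcal B$, so $r(m_j)\le r(m_k)$. By (7),

$$
|\beta_j-\beta_k|<8\,r(m_k). \tag{8}
$$

Therefore $m_k<64L/\Delta_k^2\le M_k$, and the state is active. □

**Lemma 2.** *The expected time in $[0,T]$ spent in active states is at most $M/\alpha_1+2M/\mu$. Under preemption it is at most $M/\alpha_1+M/\mu$.*

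*Proof.* Call an arrival for item $k$ *useful* if it finds $n_k<M_k$. Call a completed verification of item $k$ *useful* if it finds $m_k<M_k$. Each such event increments the corresponding counter, so on every sample path there are at most $M$ of each kind. We divide the active states into two cases.

*Case 1: some priority item $k$ has $n_k=m_k$.* The top-ranked item $j$ minimizes $n_j$ over $\mathcal B$, so

$$
m_k\le m_j\le n_j\le n_k=m_k .
$$

Thus $j$ is a priority item and $n_j=m_j<M_j$. Every arrival at the top position that finds such a state is useful. By (2), the expected time in these states is at most $M/\alpha_1$.

*Case 2: every priority item $k$ has $n_k>m_k$.* The verifier is busy by (P). By (2), the expected time in these states is $1/\mu$ times the expected number of completions that find one. Under preemption, each such completion is of a priority item and is therefore useful. This gives $M/\mu$.

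Without preemption, consider such a completion that is not useful. Its item is not a priority item. The verified counts and $\mathcal B$ change only at completions, so throughout this verification the priority items were fixed and the state was active. By (P), the verification began in Case 1, when some priority item had $n_k=m_k<M_k$. It ended in Case 2, so that item received a useful arrival in between. Verifications do not overlap in time, so there are at most $M$ completions of this type. Together with the useful completions, this gives $2M/\mu$. □

The regret rate never exceeds $\Delta$, and on $E$ it vanishes outside active states. The two lemmas therefore give

$$
Reg(T)\le\Delta\left(\frac M{\alpha_1}+\frac{2M}\mu\right)+\Delta T\cdot\frac{16H}T .
$$

Since $L\ge1/2$, $\Delta_k\le1$ and $\alpha_1\le1$, we have $M\le66LH$ and $16H\le32LH/\alpha_1$. Thus $Reg(T)\le\Delta LH(98/\alpha_1+132/\mu)$, which proves (4). ∎

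### A.2 Proof of Theorem 2

The preemptive case of Lemma 2 used neither the values of the quotas nor the elimination rule. We apply it with new quotas, after an initial period of length $t_0$. Put

$$
\delta=\min_{k\in S}\delta_k,\qquad N=\lceil64L/\delta^2\rceil,\qquad t_0=4N/\alpha_K,\qquad\varepsilon_k=\tfrac14\min\{\Delta_k,\delta\}.
$$

If $S=\emptyset$, take $\delta=\infty$ and $N=t_0=0$. Otherwise $\delta\le1$. We let the system run past $T$ if necessary. Note that

$$
\beta_k-\bar\phi\le a_k\le\beta_k\le b_k\le\beta_k+\bar\phi. \tag{9}
$$

**Good events.** Each reported value of item $k$ lies in $[0,1]$ and has conditional mean in $[a_k,b_k]$ given the past. By the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967), the average of the first $s$ such values lies outside $(a_k-x,b_k+x)$ with probability at most $2e^{-2sx^2}$. By (6), the event $E_1$ that

$$
a_k-r(n_k)-\varepsilon_k<y_k<b_k+r(n_k)+\varepsilon_k\qquad\text{for all }k\text{ and all times}
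$$

fails with probability at most $16(H+K/\delta^2)/T$.

Every item receives feedback at rate at least $\alpha_K$. Hence $f(t)=\mathbb E\,e^{-n_k(t)}$ satisfies $f'\le-(1-e^{-1})\alpha_Kf\le-\alpha_Kf/2$ almost everywhere, and $f(t_0)\le e^{-2N}$. Markov's inequality gives $\mathbb P(n_k(t_0)<N)\le e^{-N}$, which is at most $1/T$ when $S\ne\emptyset$. So the event $E_2=\{n_k(t_0)\ge N\text{ for all }k\}$ fails with probability at most $K/(\delta^2T)$. This also holds when $S=\emptyset$, since $E_2$ is then certain.

We now work on $E\cap E_1\cap E_2$.

**Correctness.** If (5) holds, then $E_1$ and (9) give $\beta_i-\Delta_i/4<\beta_j+\Delta_j/4$, so $j<i$. Case 1 of Lemma 1 therefore still applies, and the ranking is optimal whenever $\mathcal B=\emptyset$.

**Quotas.** After time $t_0$, every item has $2r(n_k)+\varepsilon_k\le\delta/2$. Since (5) fails for items at the same level, any such items $i<j$ then satisfy

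$$
a_i-b_j-2\bar\phi<\delta. \tag{10}
$$

At such a time, let $k$ be a priority item and $j$ another item at its level. We claim that some $l\notin S$ has $|l-k|\le1$ and $\Delta_l\le|\beta_j-\beta_k|$.

- If $k\notin S$, take $l=k$.
- If $k\in S$ and $j<k$, then (10) and $\delta_{k-1,k}\ge\delta$ give $a_j<a_{k-1}$, so $j\le k-2$. By (9), $a_{k-2}\le\beta_j\le a_j+\bar\phi<b_{k-1}+\bar\phi$. Hence $\delta_{k-2,k-1}<0$, and $l=k-1$ works.
- If $k\in S$ and $j>k$, then likewise $b_j>b_{k+1}$, so $j\ge k+2$. By (9), $b_{k+2}\ge\beta_j\ge b_j-\bar\phi>a_{k+1}-\bar\phi$. Hence $\delta_{k+1,k+2}<0$, and $l=k+1$ works.

Inequality (8) remains valid under the bi-criteria rule, so $m_k<M_l$. After $t_0$, every state with $\mathcal B\neq\emptyset$ is therefore active for the quotas

$$
M'_k=\sum_{l\notin S,\ |l-k|\le1}M_l .
$$

Their sum is at most $198LH'$, where $H'=\sum_{l\notin S}\Delta_l^{-2}$.

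**Regret.** Adding the initial period, the bound of Lemma 2 and the cost of the three failure events gives

$$
\frac{Reg(T)}\Delta\le t_0+198LH'\left(\frac1\mu+\frac1{\alpha_1}\right)+32H+\frac{17K}{\delta^2}.
$$

By (9), $\Delta_k\ge\delta_k\ge\delta$ for $k\in S$, so $H\le H'+K/\delta^2$. Also $K\le1/\alpha_K$, $t_0\le264L/(\delta^2\alpha_K)$ and $1\le2L$. The right side is thus at most

$$
262LH'\left(\frac1\mu+\frac1{\alpha_1}\right)+\frac{362L}{\delta^2\alpha_K},
$$

which proves the theorem. ∎

### A.3 Proof of Proposition 1

The regret rate is $1/2$ when item 2 is on top and zero otherwise. Only the top item receives feedback, so (2) gives $Reg(T)=\frac12\mathbb E\,n_2(T)$.

While at most $2\lfloor L\rfloor$ customers have arrived, some item has $m_k\le n_k\le L$. Its radius is at least 1, so (3) cannot hold. Each of the first $2\lfloor L\rfloor$ customers therefore goes to an item with the smallest $n_k$, and item 2 receives exactly half of them. Consequently,

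$$
Reg(T)\ge\tfrac12\lfloor L\rfloor\;\mathbb P\big(\mathrm{Poisson}(T)\ge2L\big).
$$

The probability tends to 1 as $T\to\infty$, which proves the claim. ∎

The obstruction does not depend on allowing $\alpha_2=0$. Runs with $\alpha=(1,0)$ and $\alpha=(1-\eta,\eta)$ can be coupled to agree on $[0,T]$ with probability at least $1-\eta T$. So a strict violation of (1), for a given constant, $\mu$ and $T$, persists for all small $\eta>0$.
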